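# Dominance between two-class Bayesian network classifiers is complete for the second level of the exponential hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether one Bayesian network structure represents every joint distribution of another can be decided in polynomial time from the two directed acyclic graphs (DAGs). The corresponding order for classifiers is *dominance*: one structure dominates another if, with freely chosen parameters, it attains at least the same conditional likelihood, or training accuracy, on every complete data set. We study this order on minimal class-focused DAGs with discrete predictors. First, for two classes, we translate any $\Pi^1_2$ sentence into a pair of DAGs, with some predictors binary and the rest $m$-valued, such that dominance holds exactly when the sentence is true on a set of size $m$. For one fixed pair it holds exactly when $m$ is prime, and whether it holds for all $m$ is undecidable. Second, for two classes and given cardinalities, dominance is complete for $\mathrm{coNEXP}^{\mathrm{NP}}$, even when every variable is binary. Unconditionally, it thus has no polynomial-time test and no characterization by polynomially many efficiently checkable graph operations. Third, for any number of classes, dominance is NP-hard with binary predictors and bounded in-degree, and it is undecidable whether it holds for some common cardinality of the predictors.

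**Keywords:** Bayesian network classifier; inclusion order; class-focused DAG; computational complexity.

## 1. Introduction

Learning a Bayesian network classifier (Friedman et al., 1997) involves choosing among directed acyclic graphs (DAGs) over a class variable $C$ and predictors $\mathbf X$. A search needs to know when one candidate can represent everything that another can. For joint distributions this is well understood. The model of $\mathcal H$ includes that of $\mathcal G$ exactly when the local independence constraints of $\mathcal H$ are d-separations in $\mathcal G$. This can be checked in polynomial time and does not depend on the cardinalities of the variables. Equivalently, as Meek (1997) conjectured and Chickering (2002) proved, a short sequence of arc additions and covered arc reversals leads from $\mathcal G$ to $\mathcal H$. The greedy equivalence search (GES) rests on this result.

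A classifier only uses the posterior $P(C\mid\mathbf x)$. Acid et al. (2005) therefore compared DAGs by their posteriors in order to shrink the search space. Mihaljević et al. (2018) showed that *minimal class-focused* DAGs (MC-DAGs) already cover all posteriors. They searched this space with GES and a discriminative score, so as to avoid arbitrary choices of arc direction. Their operators still follow the inclusion of joint models. This leaves a basic question about the space: when does one MC-DAG cover the posteriors, or the decisions, of another? We call this relation *dominance*.

The answer is known for special structures. Without v-structures, the posteriors form a logistic regression model (Roos et al., 2005) and the decision functions are the signs of a linear space of polynomials (Varando et al., 2015). For general structures there are upper bounds on what can be represented (Ling and Zhang, 2002; Varando et al., 2015). One might expect a graphical criterion to complete this picture. We show that, for given cardinalities, no efficient criterion exists, and we determine the exact complexity for two classes.

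First, we show that two-class dominance expresses every sentence of the second-order fragment $\Pi^1_2$ (Theorem 9). Let some predictors be binary and the others $m$-valued. The sets of values of $m$ at which one fixed MC-DAG dominates another are then exactly the sets whose unary encoding is in $\Pi_2^{\mathrm p}$ (Corollary 13).

Second, we show that two-class dominance is complete for $\mathrm{coNEXP}^{\mathrm{NP}}$, already for binary predictors (Theorem 11). This rules out, with no complexity assumption, an analogue of Chickering's short sequences for this order (Corollary 12).

Third, for any number of classes, we embed network coding into dominance (Theorem 15). This gives NP-hardness with a bounded number of parents, and an undecidability result in which all predictors have the same cardinality.

Our results concern what a structure can represent. This is what bounds its fit when the parameters are trained discriminatively (Greiner and Zhou, 2002), and we make no claims about scores computed from maximum likelihood parameters. All our constructions use predictors that are not children of $C$, which MC-DAGs allow and augmented naive Bayes structures do not. The first two results place no bound on the in-degree.

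Section 2 gives notation and the facts that we need from logic. Section 3 defines dominance. Section 4 encodes sentences as pairs of MC-DAGs, and Section 5 derives the complexity of dominance. Section 6 treats any number of classes. Section 7 concludes.

## 2. Preliminaries

The class $C$ has $r\ge2$ values. Every predictor has finitely many values, and at least two. All parameters are strictly positive. We write $\mathbf x_A$ for the restriction of an assignment to a set $A$, $[\cdot]$ for the indicator of a condition, and $\oplus$ for addition modulo 2.

A DAG $\mathcal G$ is an *MC-DAG* if every node with a parent is a child of $C$ (Mihaljević et al., 2018). Let $\mathbf{Ch}(C)$ be the children of $C$, and let $\mathbf{pa}^*(v)$ be the values of the predictor parents of $V$. A network with structure $\mathcal G$ has the posterior

$$P(c\mid\mathbf x)\propto P(c)\prod_{V\in\mathbf{Ch}(C)}P(v\mid \mathbf{pa}^*(v),c). \tag{1}$$

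Let $\mathcal P(\mathcal G)$ be the set of these posteriors. A posterior with a unique most probable class at every $\mathbf x$ defines a *decision function*. Let $\mathcal D(\mathcal G)$ be the set of decision functions defined by members of $\mathcal P(\mathcal G)$.

A $\Pi^1_2$ *sentence* has the form $\forall \mathbf R\,\exists \mathbf Q\,\varphi$. Here $\mathbf R$ and $\mathbf Q$ are lists of relation symbols, which we call universal and existential, and $\varphi$ is a first-order sentence in these symbols and equality. Its truth on a finite set depends only on the size of the set.

The class $\Pi_2^{\mathrm p}$ consists of the problems decided in polynomial time by an alternating machine that makes universal choices and then existential ones. Allowing time $2^{n^{O(1)}}$ gives $\mathrm{coNEXP}^{\mathrm{NP}}$, which contains NEXP. We use three known facts.

- **(F1)** A set $M$ of positive integers is the set of sizes on which some $\Pi^1_2$ sentence is true if and only if $\{1^m:m\in M\}\in\Pi_2^{\mathrm p}$ (Fagin, 1974; Stockmeyer, 1977).
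- **(F2)** Deciding whether a given $\Pi^1_2$ sentence is true on a set of size two is $\mathrm{coNEXP}^{\mathrm{NP}}$-hard under polynomial-time reductions (Lohrey, 2012; see Hannula et al., 2016, Proposition 2.3 and Lemma 3.10).
- **(F3)** It is undecidable whether a relational first-order sentence has a finite model (Trakhtenbrot, 1950).

The sources state (F2) for formulas that quantify over Boolean functions. To obtain our form, add a universal unary symbol, make the sentence conditional on that symbol being a singleton, and read its element as "true".

## 3. Dominance between MC-DAGs

We start with two ways of comparing structures over the same variables.

**Definition 1** *Let $\mathcal G$ and $\mathcal H$ be MC-DAGs over variables with given cardinalities. $\mathcal H$ dominates $\mathcal G$ in likelihood if $\mathcal P(\mathcal G)$ is contained in the closure of $\mathcal P(\mathcal H)$. It dominates $\mathcal G$ in accuracy if $\mathcal D(\mathcal G)\subseteq\mathcal D(\mathcal H)$.*

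In words, the first condition says that on every complete data set the supremum of the conditional likelihood is at least as large for $\mathcal H$ as for $\mathcal G$. One direction follows from continuity. For the other, take a data set whose empirical distribution is that of a network on $\mathcal G$ with rational parameters. $\mathcal H$ can match its conditional likelihood only by approximating its posterior, and such posteriors are dense in $\mathcal P(\mathcal G)$.

The second condition says the same about the best training accuracy, as we see by labelling every $\mathbf x$ with a decision function of $\mathcal G$. Dominance in likelihood implies dominance in accuracy, because a unique most probable class survives a small perturbation.

With two classes we identify a posterior with its log-odds $\log P(c_1\mid\mathbf x)-\log P(c_2\mid\mathbf x)$. The log-odds are a sum of one term per child of $C$ (see, e.g., Varando et al., 2015). We need to record the constraint that normalization places on each term.

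**Definition 2** *A real function is balanced in $V$ if, for all values of its other arguments, its minimum over $v$ is at most $0$ and its maximum over $v$ is at least $0$. $K(\mathcal G)$ is the set of functions*

$$f(\mathbf x)=\kappa+\sum_{V\in\mathbf{Ch}(C)}f_V(v,\mathbf{pa}^*(v)),$$

*where $\kappa$ is a constant and each $f_V$ is balanced in $V$.*

**Proposition 3** *Let $r=2$. Then $K(\mathcal G)$ is a finite union of cones, each generated by vectors with entries in $\{0,1,-1\}$. $\mathcal H$ dominates $\mathcal G$ in likelihood if and only if $K(\mathcal G)\subseteq K(\mathcal H)$. The decision functions of $\mathcal G$ are the signs of the nowhere zero members of $K(\mathcal G)$.*

**Proof** For each child $V$ and each value of its predictor parents, choose distinct values $v^+$ and $v^-$, and require $f_V(v^+,\cdot)\ge0\ge f_V(v^-,\cdot)$. Each such choice gives a cone generated by the constants $\pm1$ and by signed indicators of configurations of a child and its parents. The union of these cones is $K(\mathcal G)$, which is therefore closed.

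The log-ratio of two positive probability vectors is balanced, so by (1) all log-odds of $\mathcal G$ lie in $K(\mathcal G)$. Conversely, let a vector $g$ have a positive and a negative entry. Some positive probability vector $q$ satisfies $\sum_v q(v)e^{g(v)}=1$, and $g$ is the log-ratio of $qe^g$ to $q$. Every balanced vector is a limit of such vectors. Hence $K(\mathcal G)$ is the closure of the set of log-odds, and the last two claims follow. ■

Dominance does not require the inclusion of joint models. Let $\mathcal G$ be the naive Bayes augmented with $X\to Y\to Z$, and let $\mathcal H$ have $X\to Y\leftarrow Z$ instead. Any $f\in K(\mathcal G)$ has the form $g(x,y)+h(y,z)$. For a fixed $y_0$,

$$f=g(x,y_0)+h(y_0,z)+\bigl(f(x,y,z)-f(x,y_0,z)\bigr).$$

The last term vanishes at $y_0$, and the first two become balanced once constants are moved into $\kappa$. Thus $\mathcal H$ dominates $\mathcal G$. The next section exploits the fact that the substituted value may also be computed from other predictors.

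## 4. Encoding sentences as pairs of MC-DAGs

Throughout this section $r=2$. We first show that dominance expresses a communication problem. We then express restricted sentences by that problem, and finally remove the restrictions.

### 4.1 Broadcast systems

The following is a variant of index coding (Birk and Kol, 1998) in which an adversary chooses the functions to be computed.

**Definition 4** *A broadcast system has a finite set $\mathbf U$ of sources, a finite set $\mathbf E$ of signals, and a nonempty list of requests $t=(A_t,B_t,\Omega_t)$ with $A_t,B_t\subseteq\mathbf U\cup\mathbf E$. The ranges of the sources and signals, and the sets $\Omega_t$, are finite with at least two elements.*

*A target for $t$ is a function $\sigma_t(\mathbf x_{A_t})$ with values in $\Omega_t$. A code for a choice of targets is an encoder $\mathbf e(\mathbf u)$ together with decoders $\delta_t$ such that*

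$$\delta_t(\mathbf x_{B_t})=\sigma_t(\mathbf x_{A_t})\qquad\text{for all }t\text{ and all }\mathbf x=(\mathbf u,\mathbf e(\mathbf u)).$$

*The system is solvable if every choice of targets has a code.*

In words, a sender sees all sources and sets the signals. Receiver $t$ sees only $B_t$ and must compute a prescribed function of $A_t$.

Given a system, take two disjoint copies of it and make their sources and signals predictors. Add a predictor $S$ with values $1,2$ and a predictor $T$ with values $\pm1$. For each request $t$ of either copy, add predictors $W_t$ and $Y_t$ with range $\Omega_t$. Order $S$ and the signals arbitrarily, and call them the *block*.

The table defines two MC-DAGs by their predictor parents. A dash marks a node with no parents, and every other node is a child of $C$.

| Node | in $\mathcal G$ | in $\mathcal H$ |
|---|---|---|
| $T$ and the sources | – | – |
| node of the block | – | $T$, all sources, all earlier nodes of the block |
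| $Y_t$ | $T,\ W_t$ | $T,\ S,\ B_t$ |
| $W_t$ | $T,\ A_t$ | $T,\ S,\ A_t,\ B_t,\ Y_t$ |

**Proposition 5** *If the system is solvable, then $\mathcal H$ dominates $\mathcal G$ in likelihood. Otherwise, $\mathcal H$ does not dominate $\mathcal G$ in accuracy.*

**Proof** Suppose that the system is solvable, and let $f=\kappa+\sum_t(f_{W_t}+f_{Y_t})\in K(\mathcal G)$. Since $T$ is a parent of every child of $C$ in $\mathcal H$, we can treat each value of $T$ separately and omit it from the notation. By balance, there are targets $\sigma^1_t$ and $\sigma^2_t$ with

$$f_{W_t}\bigl(\sigma_t^1(\mathbf x_{A_t}),\mathbf x_{A_t}\bigr)\ \ge\ 0\ \ge\ f_{W_t}\bigl(\sigma_t^2(\mathbf x_{A_t}),\mathbf x_{A_t}\bigr).$$

For $s=1,2$, take a code for the targets $\sigma^s_t$ in each copy. Let $\mathbf e^s$ be the joint encoder of the two copies and let $\delta^s_t$ be the decoders. For an arbitrary assignment $\mathbf x$, in which $S$ has the value $s$, put

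$$\hat w_t=\delta^s_t(\mathbf x_{B_t}),\qquad f_t(w)=f_{W_t}(w,\mathbf x_{A_t})+f_{Y_t}(y_t,w).$$

Then

$$f=\kappa+\sum_t f_{W_t}(\hat w_t,\mathbf x_{A_t})+\sum_t f_{Y_t}(y_t,\hat w_t)+\sum_t\bigl(f_t(w_t)-f_t(\hat w_t)\bigr).$$

A term of the third sum depends only on $W_t$ and its parents in $\mathcal H$. It is balanced in $W_t$ because it vanishes at $w_t=\hat w_t$. A term of the second sum depends only on $Y_t$ and its parents in $\mathcal H$, and it is balanced in $Y_t$.

The first sum is a function $h$ of the block and the sources. For each $\mathbf u$, it is nonnegative at $(1,\mathbf e^1(\mathbf u))$ and nonpositive at $(2,\mathbf e^2(\mathbf u))$. So it has mean zero under some distribution on the block $V_1,\dots,V_n$. Factorize that distribution into kernels $\mu_i(v_i\mid v_1,\dots,v_{i-1},\mathbf u)$, chosen arbitrarily on null events. Set $h_n=h$ and $h_{i-1}=\sum_{v_i}\mu_ih_i$. Then $h_0=0$, and $h_i-h_{i-1}$ is a function of $V_i$ and its parents that is balanced in $V_i$. These differences sum to $h$, so $f\in K(\mathcal H)$.

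Now suppose that the targets $\sigma_t$ have no code, and use them in both copies. With $\tau$ the value of $T$, let

$$f=\tau\Bigl(\tfrac12-\sum_t[w_t\ne\sigma_t(\mathbf x_{A_t})]-\sum_t[y_t\ne w_t]\Bigr). \tag{2}$$

Each indicator term vanishes at some value of its node, and one of them remains balanced when we add $\tau/2$ to it. Hence $f\in K(\mathcal G)$. The function $f$ is nowhere zero, and $\tau f>0$ implies $y_t=\sigma_t(\mathbf x_{A_t})$ for all $t$.

Assume that $g=\kappa+\sum_Vg_V\in K(\mathcal H)$ has the same sign as $f$. Fix $\tau$ with $\tau\kappa\ge0$. By balance, each child $V$ of $C$ in $\mathcal H$ has a rule that chooses, from the values of its predictor parents, a value $v$ with $\tau g_V\ge0$. Applied in topological order, these rules extend any values of the sources to an assignment with $\tau g\ge0$. At that assignment $\tau f>0$, so $y_t=\sigma_t(\mathbf x_{A_t})$ for all $t$.

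Write the rule of $Y_t$ as $\delta_t^s(\mathbf x_{B_t})$, where $s$ is the value of $S$. For $s=1,2$, the functions $\delta^s_t$ of copy $s$ are not the decoders of a code. Hence there is a value $\mathbf u^s$ of the sources of copy $s$ for which every value of its signals violates $\delta_t^s(\mathbf x_{B_t})=\sigma_t(\mathbf x_{A_t})$ for some $t$ in that copy. Apply the rules to $(\mathbf u^1,\mathbf u^2)$. Whichever value $s$ they give to $S$, a request of copy $s$ is violated, a contradiction. Thus the sign of $f$ is in $\mathcal D(\mathcal G)\setminus\mathcal D(\mathcal H)$. ■

### 4.2 Flat sentences

A DAG cannot name a value of a variable, nor compare the values of two variables. We therefore begin with sentences that do neither.

**Definition 6** *A flat sentence has the form*

$$\forall\mathbf R\ \exists\mathbf Q\ \forall\mathbf u\ \exists\mathbf v\ \forall\mathbf u'\ \psi .$$

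*Each individual variable has its own finite range, of size at least two. Each relation symbol $P$ occurs with a single list $\mathrm{sc}(P)$ of distinct variables, its scope. The formula $\psi$ is a Boolean combination of these atoms, without equality.*

We write $P$ both for a symbol and for the truth value of its atom. The next proof stores a truth value $\theta$ in a signal $a\oplus\theta b$, where $a$ and $b$ are source bits. This is a form of the conditional switch of Li (2021), who also imposed clauses on the states of switches. We add a way for the targets to dictate the state, which supplies the universal relations.

**Proposition 7** *From a flat sentence one can construct, in polynomial time, a broadcast system that is solvable if and only if the sentence is true. The construction does not depend on the ranges, and every range in the system is $\{0,1\}$ or the range of a variable of the sentence.*

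**Proof** Let $\mathbf I$ be the set of individual variables. Introduce existential symbols with scope $\mathbf I$ for the subformulas of $\psi$ and for their negations. As in the usual conversion to conjunctive normal form, we may then assume that $\psi$ is a conjunction of constraints of the forms $P_1\vee\dots\vee P_j$ and $P\oplus P'=1$.

The sources are $\mathbf u$, $\mathbf u'$ and three bits $a,b,\omega$. The signals are $\mathbf v$ and one bit $z_P$ for every symbol $P$. Write $B\vdash x$ for the request $(\{x\},B,\text{range of }x)$. If $x$ is a function of $B$ under the encoder, this request can be met for any target. With the identity as target, it forces $x$ to be such a function. The requests are:

1. $\mathbf u\cup\{\omega\}\vdash v$, for each $v\in\mathbf v$;
2. $\mathrm{sc}(P)\cup\{z_P,b,\omega\}\vdash a$, for each symbol $P$;
3. $\bigl(\mathrm{sc}(R)\cup\{b,\omega\},\ \{z_R,a\},\ \{0,1\}\bigr)$, for each universal symbol $R$;
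4. $\mathbf I\cup\{\omega,a,z_{P_1},\dots,z_{P_j}\}\vdash b$, for each constraint $P_1\vee\dots\vee P_j$;
5. $\mathbf I\cup\{\omega,z_P,z_{P'}\}\vdash b$, for each constraint $P\oplus P'=1$.

Suppose that the sentence is true, and let $\sigma_R(\cdot,b,\omega)$ be any targets for the requests of type 3. For each $\omega$ separately, interpret $R$ as $\sigma_R(\cdot,0,\omega)\oplus\sigma_R(\cdot,1,\omega)$, and choose witnesses $\mathbf Q$ and $\mathbf v(\mathbf u)$. Encode $z_R=a\oplus\sigma_R$ and $z_Q=a\oplus bQ$. Then every symbol satisfies

$$z_P=a\oplus b\,\theta_P\oplus\phi_P, \tag{3}$$

where $\theta_P=P$, and where $\theta_P$ and $\phi_P$ depend only on $\mathrm{sc}(P)$ and $\omega$. Requests of types 1 and 2 are clearly met, and those of type 3 are met by $z_R\oplus a$. A receiver of type 4 knows some $P_i$ that is true, and recovers $b=z_{P_i}\oplus a\oplus\phi_{P_i}$. A receiver of type 5 recovers $b=z_P\oplus z_{P'}\oplus\phi_P\oplus\phi_{P'}$. So the system is solvable.

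Conversely, suppose that the system is solvable, and fix any interpretation of $\mathbf R$. Take the targets $\sigma_R=\omega\oplus bR$ for type 3 and the identity elsewhere, and consider a code.

By type 1, the values of $\mathbf I$ do not depend on $a$ or $b$. Fix values of $\mathrm{sc}(P)$ and $\omega$ that occur together. They occur with all four values of $(a,b)$. For each $b$, the decoder of type 2 thus maps the bit $z_P$ onto both values of $a$, and is a bijection. It follows that (3) holds for some $\theta_P$ and $\phi_P$ that depend only on $\mathrm{sc}(P)$ and $\omega$.

When $a=0$, the decoder of type 3 maps the bit $z_R$ to $\omega\oplus bR$, which takes both values. So $z_R$ equals $\omega\oplus bR$ up to a constant when $a=0$, and hence $\theta_R=R$.

If $\theta_{P_1}=\dots=\theta_{P_j}=0$ at some value of the sources, then changing $b$ would be invisible to the receiver of type 4. If $\theta_P=\theta_{P'}$, then changing $b$ and replacing $a$ by $a\oplus\theta_P$ would be invisible to the receiver of type 5. So the values $\theta_P$ satisfy all constraints.

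Finally, fix $\omega=0$ and interpret each $Q$ as $\theta_Q$, extended arbitrarily to tuples that do not occur. These relations and the function $\mathbf v(\mathbf u)$ given by type 1 are the required witnesses. ■

### 4.3 Second-order sentences

It remains to recover equality and to let a symbol occur with several argument lists. The idea is to force the witness function $\mathbf v(\mathbf u)$ to identify the ranges of the variables with one another.

**Proposition 8** *From a $\Pi^1_2$ sentence $\Phi$ one can construct, in polynomial time, a flat sentence with two binary variables and all other variables $m$-valued, such that for every $m\ge2$ it is true if and only if $\Phi$ is true on a set of size $m$.*

**Proof** *Preparing $\Phi$.* Let $\Phi=\forall\mathbf R\,\exists\mathbf Q\,\varphi$, and let $\ell\ge1$ bound the arities in $\mathbf R$. Add universal binary symbols $O_1,\dots,O_\ell$. Obtain $\varphi^O$ from $\varphi$ by replacing each atom $R(w_1,\dots,w_j)$, for $R\in\mathbf R$, by

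$$\exists w'_1\dots\exists w'_j\ \Bigl(R(w'_1,\dots,w'_j)\wedge\bigwedge_{i\le j}O_i(w'_i,w_i)\Bigr). \tag{4}$$

Replace $\varphi$ by "if every $O_i$ is the graph of a permutation, then $\varphi^O$".

Next, introduce an existential symbol for every subformula, with its defining axiom. Each axiom can be written with the prefix $\forall^*\exists^*$, so the first-order part takes the form

$$\forall y_1\dots\forall y_k\ \exists y_{k+1}\dots\exists y_n\ \chi,$$

with $\chi$ quantifier-free. This step does not change which interpretations of the universal symbols have witnesses. By adding unused variables, we make $k$ larger than $\ell$ and than all arities. We write equality as a binary symbol $\mathrm{Eq}$. The *home* of $O_i$ is the list $(y_i,y_{\ell+1})$, and the home of any other symbol of arity $j$ is $(y_1,\dots,y_j)$.

If $\Phi$ is true on size $m$, so is the prepared sentence. If $\Phi$ is false, let $\mathbf R^*$ be an interpretation with no witnesses. For permutations $\pi_1,\dots,\pi_{\ell+1}$ of the domain, define

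$$R^\pi(w_1,\dots,w_j)=R^*(\pi_1w_1,\dots,\pi_jw_j),\qquad O^\pi_i(w,w')=[\pi_iw=\pi_{\ell+1}w']. \tag{5}$$

Under (5), formula (4) defines $R^*(\pi_{\ell+1}w_1,\dots,\pi_{\ell+1}w_j)$. These relations form an isomorphic copy of $\mathbf R^*$. So (5) has no witnesses in the prepared sentence, whatever the permutations.

*The flat sentence.* Let $\mathbf u=(u_1,\dots,u_k,\beta_1,\beta_2)$ with $\beta_1,\beta_2$ binary, and let $\mathbf u'=(u_0)$. Let $\mathbf v$ consist of $y_1,\dots,y_n$ and a variable $v_{\alpha,i}$ for each argument position $i$ of each atom $\alpha$ of $\chi$.

Each symbol of the prepared sentence keeps its quantifier and has its home as its scope. $\mathrm{Eq}$ becomes existential. Each atom $\alpha$ gets an existential symbol $Q_\alpha$ with scope $(v_{\alpha,i})_i$. Two universal symbols $L_1(\beta_1)$ and $L_2(\beta_2)$ define three *modes*,

$$M_0=\neg L_1,\qquad M_1=L_1\wedge\neg L_2,\qquad M_2=L_1\wedge L_2.$$

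Given a function $\mathbf v(\mathbf u)$, call each assignment $(\mathbf u,\mathbf v(\mathbf u))$ a *play*. For variables $x,x'$ and a condition $\gamma$, none involving $u_0$, let $\langle\gamma:x\vdash x'\rangle$ abbreviate

$$\gamma\to\bigl(\Gamma(x',u_0)\leftrightarrow\Gamma'(x,u_0)\bigr),$$

where $\Gamma$ is a fresh universal symbol and $\Gamma'$ a fresh existential one. If $x'$ is a function of $x$ on the plays that satisfy $\gamma$, then for any $\Gamma$ some $\Gamma'$ makes this formula hold on all plays and all $u_0$. If $\Gamma$ is equality, the formula forces $x'$ to be such a function.

The formula $\psi$ is the conjunction of the following, over all atoms $\alpha$ and positions $i$.

1. $\langle M_0:x\vdash u_1\rangle$, for each $x\in\mathbf v$.
2. $\langle M_1\vee M_2:y_j\vdash u_j\rangle$, for $j\le k$.
3. $\langle M_0\vee M_1:y\vdash v_{\alpha,i}\rangle$, where $y$ is the $i$-th variable in the home of the symbol of $\alpha$.
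4. $\langle M_0\vee M_2:y\vdash v_{\alpha,i}\rangle$, where $y$ is the $i$-th argument of $\alpha$.
5. $M_1\to(Q_\alpha\leftrightarrow P)$, where $P$ is the symbol of $\alpha$.
6. $M_0\to\mathrm{Eq}(y_1,y_2)$, and $\langle\mathrm{Eq}(y_1,y_2):y_1\vdash y_2\rangle$.
7. $M_2\to\chi'$, where $\chi'$ is $\chi$ with each atom $\alpha$ replaced by $Q_\alpha$.

*If $\Phi$ is true.* Fix any interpretation of the universal symbols. Choose witnesses for the prepared sentence, let $\mathrm{Eq}$ be equality, and let $Q_\alpha$ be the relation that interprets the symbol of $\alpha$. Define $\mathbf v(\mathbf u)$ by mode.

- In mode $M_0$, set all of $\mathbf v$ to $u_1$.
- In modes $M_1$ and $M_2$, set $y_j=u_j$ for $j\le k$, and choose $y_{k+1},\dots,y_n$ to satisfy $\chi$. Set $v_{\alpha,i}$ equal to the variable $y$ named in conjunct 3 in mode $M_1$, and to the one named in conjunct 4 in mode $M_2$.

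All the required functional dependencies hold, each with the identity function. Conjunct 5, the first part of conjunct 6, and conjunct 7 hold as well. So the flat sentence is true.

*If $\Phi$ is false.* Interpret $\mathbf R$ as $\mathbf R^*$, every $O_i$ and $\Gamma$ as equality, and $L_i(\beta_i)$ as $\beta_i$. Each mode then occurs with all values of $(u_1,\dots,u_k)$. Assume that the flat sentence has witnesses for this interpretation.

By conjunct 1, in mode $M_0$ we have $u_1=g_x(x)$ for each $x\in\mathbf v$ and some function $g_x$. This function is onto, so it is a permutation. Rename the values of each $x$ by $g_x$, both in $\mathbf v(\mathbf u)$ and in every relation with $x$ in its scope. The functional dependencies and the truth of $\psi$ are preserved. The symbols $\mathbf R$ and $O_i$ are now interpreted as in (5), with $\pi_i=g_{y_i}^{-1}$.

In mode $M_0$, all of $\mathbf v$ now equals $u_1$. Since $u_1$ takes every value, the functions given by conjuncts 3 and 4 are the identity. By conjunct 2, in modes $M_1$ and $M_2$ each $y_j$ with $j\le k$ is a bijective function of $u_j$. So $(y_1,\dots,y_k)$ takes all values in each of these modes. Conjunct 5 then shows that $Q_\alpha$ is the same relation as the symbol of $\alpha$.

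By conjunct 6, $\mathrm{Eq}$ contains the diagonal and relates each element to at most one element, so it is equality. Conjunct 7 now gives $\forall y_1\dots\forall y_k\,\exists y_{k+1}\dots\exists y_n\,\chi$. This contradicts the fact that (5) has no witnesses. ■

A *marked pair* is a pair of MC-DAGs over the same variables in which each predictor is marked as binary or as $m$-valued.

**Theorem 9** *From a $\Pi^1_2$ sentence $\Phi$ one can construct, in polynomial time, a marked pair $(\mathcal G,\mathcal H)$ such that, for two classes and every $m\ge2$, the following are equivalent:*

1. *$\Phi$ is true on a set of size $m$;*
2. *$\mathcal H$ dominates $\mathcal G$ in likelihood;*
3. *$\mathcal H$ dominates $\mathcal G$ in accuracy.*

**Proof** Apply Propositions 8, 7 and 5 in turn. None of the constructions depends on $m$, and every range has size $2$ or $m$. They show that 1 implies 2 and that 3 implies 1. We saw in Section 3 that 2 implies 3. ■

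## 5. The complexity of dominance

We now prove an upper bound that matches Theorem 9. In this section $r=2$, and each statement holds for both kinds of dominance.

**Proposition 10** *Let $N$ be the number of joint values of the predictors. Dominance can be decided by an alternating machine that makes universal choices and then existential ones, in time polynomial in $N$.*

**Proof** Given a rational vector $f\in\mathbb R^N$, we can certify $f\in K(\mathcal G)$ by guessing one of the cones of Proposition 3 and solving a linear program. Given $d\in\{\pm1\}^N$, we can certify $d\in\mathcal D(\mathcal G)$ in the same way, with the constraints $d(\mathbf x)f(\mathbf x)\ge1$.

For accuracy, the machine universally chooses $d$ with a certificate for $\mathcal G$, and existentially chooses a certificate for $\mathcal H$. The same procedure works for likelihood if a nonempty $K(\mathcal G)\setminus K(\mathcal H)$ always contains a rational vector of size polynomial in $N$.

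To prove this, we use the fact that the facet complexity and the vertex complexity of a rational polyhedron in $\mathbb R^N$ bound each other up to a factor $4N^2$ (Schrijver, 1986, Theorem 10.2). These measure the size of a single inequality and of a single generator, regardless of how many there are. Each cone of Proposition 3 is thus defined by homogeneous inequalities of polynomial size.

Let $f\in K(\mathcal G)\setminus K(\mathcal H)$. Take a cone of $\mathcal G$ that contains $f$ and, for each cone of $\mathcal H$, one inequality that $f$ violates. After scaling $f$, each of these is violated by at least $1$. The points of the chosen cone that violate all of them by at least $1$ form a nonempty polyhedron of polynomial facet complexity. It lies in $K(\mathcal G)\setminus K(\mathcal H)$ and, by the same theorem, contains a point of polynomial size. ■

**Theorem 11** *For two classes, deciding whether one given MC-DAG dominates another, with the cardinalities given in binary, is $\mathrm{coNEXP}^{\mathrm{NP}}$-complete. It remains so when all predictors are binary.*

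**Proof** $N$ is at most exponential in the size of the input, so Proposition 10 gives membership. Hardness follows from (F2) and Theorem 9 with $m=2$. ■

Call *operators* any relation between DAGs over the same variables that can be checked in polynomial time. Arc additions and covered arc reversals are an example.

**Corollary 12** *For two classes and binary predictors, dominance is not in NP. In particular, there are no operators such that $\mathcal H$ dominates $\mathcal G$ exactly when polynomially many of them lead from $\mathcal G$ to $\mathcal H$. If sequences of unrestricted length characterize dominance, then $\mathrm{PSPACE}=\mathrm{coNEXP}^{\mathrm{NP}}$.*

**Proof** Dominance is NEXP-hard, and $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem. A sequence of polynomial length would be an NP certificate. A sequence of any length can be guessed one DAG at a time, which would put dominance in $\mathrm{NPSPACE}=\mathrm{PSPACE}$. ■

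We can also say exactly how dominance may depend on the cardinality. The *spectrum* of a marked pair is the set of $m\ge2$ for which $\mathcal H$ dominates $\mathcal G$.

**Corollary 13** *For two classes, a set $M\subseteq\{2,3,\dots\}$ is the spectrum of a marked pair if and only if $\{1^m:m\in M\}\in\Pi_2^{\mathrm p}$. It is undecidable whether the spectrum of a given marked pair contains every $m\ge2$, and also whether it is empty.*

**Proof** For a fixed pair, $N$ is polynomial in $m$, so Proposition 10 gives one direction. The other follows from (F1) and Theorem 9.

Let $\varphi$ be a first-order sentence with relation symbols $\mathbf R$. It has no finite model of size at least two exactly when $\forall\mathbf R\,\neg\varphi$ is true on all sizes $m\ge2$, and exactly when $\exists\mathbf R\,\varphi$ is true on none of them. Models of size one can be checked directly, so (F3) and Theorem 9 give both undecidability claims. ■

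For example, there is a fixed pair in which $\mathcal H$ dominates $\mathcal G$ exactly when $m$ is prime. In another pair it does so exactly when there is a projective plane of order $m$. Moreover, when dominance fails for some $m$, the least such $m$ has no computable bound in terms of the number of nodes.

## 6. Any number of classes

The node $S$ of Section 4.1 selects one of two codes, one for each class, and that argument is specific to $r=2$. A different construction works for every $r$. We first recall the multiple-unicast network coding problem.

**Definition 14** *A unicast network has symbols $1,\dots,n$, of which $1,\dots,k$ are messages. Each symbol $j$ has a set of inputs $I(j)\subseteq\{1,\dots,n\}$, with $I(j)\subseteq\{1,\dots,j-1\}$ for $j>k$. A solution over $\mathbb Z_m$ is a family of functions $F_j$ such that, for all $z_1,\dots,z_k\in\mathbb Z_m$, the values $z_j=F_j(\mathbf z_{I(j)})$ for $j>k$ satisfy $z_i=F_i(\mathbf z_{I(i)})$ for all $i\le k$.*

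In words, the symbols after $k$ are carried by edges, and the receiver of message $i$ must recover it from $I(i)$. The functions need not be linear.

Let $J(j)$ be the smallest set that contains $j$ and $I(j)$, and contains $I(l)$ for each of its members $l>k$. Two symbols are *close* if they lie in a common set $J(j)$.

We define two MC-DAGs over the $m$-valued predictors $T$, then $U_j,Z_j,W_j,Y_j$ for $j\le n$, and $E_l$ for $l>k$. The conventions are those of the previous table.

| Node | in $\mathcal G$ | in $\mathcal H$ |
|---|---|---|
| $T,\ U_j$ | – | – |
| $Z_j$ | – | $T,\ U_j$ |
| $E_l$ | – | $T$; $U_j$ and $Z_j$ for $j$ close to $l$; $E_j$ for $k<j<l$ close to $l$ |
| $Y_j$ | $T,\ W_j$ | $T$; $Z_l$ for $l\in I(j)$; $E_l$ for $l\in I(j)\cup\{j\}$ with $l>k$ |
| $W_j$ | $T,\ U_j$ | $U_j,\ Y_j$ and the predictor parents of $Y_j$ |

The proof below combines the substitutions of Proposition 5 with the known passage between network codes and broadcast codes (Riis, 2007; Effros et al., 2015).

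**Theorem 15** *For all $r\ge2$ and $m\ge2$, the following are equivalent: the network has a solution over $\mathbb Z_m$; $\mathcal H$ dominates $\mathcal G$ in likelihood; $\mathcal H$ dominates $\mathcal G$ in accuracy.*

**Proof** Suppose that $(F_j)$ is a solution. For an arbitrary $\mathbf z\in\mathbb Z_m^n$, let $\bar z_l$ be the value that the solution computes for symbol $l$ from the messages $z_1,\dots,z_k$. Put $\bar e_l=z_l-\bar z_l$, which depends only on $\mathbf z_{J(l)}$. With the convention $e_l=0$ for $l\le k$, let

$$\hat w_j=e_j+F_j\bigl((z_l-e_l)_{l\in I(j)}\bigr).$$

This is a function of the parents of $Y_j$ in $\mathcal H$. For $k\le l\le n$, obtain $\hat w_j^{\,l}$ from $\hat w_j$ by substituting $\bar e_i$ for $e_i$ for all $i>l$. Then $\hat w_j^{\,n}=\hat w_j$ and $\hat w_j^{\,k}=z_j$. Also, $\hat w_j^{\,l}$ depends only on $\mathbf z_{J(j)}$ and on the $e_i$ with $i\in J(j)$ and $i\le l$. It equals $\hat w_j^{\,l-1}$ unless $l\in J(j)$.

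Consider a network with structure $\mathcal G$. Write $p_j(w)=P(w\mid u_j,T,c)$ and $q_j(y\mid w)=P(y\mid w,T,c)$ for the tables of $W_j$ and $Y_j$. Define

$$\phi_{Z_j}=p_j(z_j),\qquad \phi_{E_l}=\prod_j\frac{p_j(\hat w_j^{\,l})}{p_j(\hat w_j^{\,l-1})},\qquad \phi_{Y_j}=q_j(y_j\mid\hat w_j),\qquad \phi_{W_j}=\frac{p_j(w_j)\,q_j(y_j\mid w_j)}{p_j(\hat w_j)\,q_j(y_j\mid\hat w_j)}.$$

Each $\phi_V$ depends only on $V$ and its parents in $\mathcal H$. Their product telescopes to $\prod_jp_j(w_j)q_j(y_j\mid w_j)$.

The factors of $Z_j$ and $Y_j$ are conditional distributions, and we use them as tables of $\mathcal H$. The factor of $E_l$ equals $1$ for all classes at $v_0=\bar e_l$, and so does the factor of $W_j$ at $v_0=\hat w_j$. In both cases $v_0$ is a function of the predictor parents. For these nodes we normalize $\varepsilon^{[v\ne v_0]}\phi_V$ over $v$. The powers of $\varepsilon$ do not depend on the class and cancel in (1), and the normalizing constants tend to $1$ as $\varepsilon\to0$. With the same class prior, the posteriors of $\mathcal H$ thus converge to that of $\mathcal G$. So $\mathcal H$ dominates $\mathcal G$ in likelihood, and hence in accuracy.

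Now suppose that $\mathcal H$ dominates $\mathcal G$ in accuracy. Let $\tau=1$ for one value of $T$ and $\tau=-1$ for the others. Take the function (2) with $u_j$ as the target of $W_j$. Its sign is a two-class decision function of $\mathcal G$. It is also an $r$-class one, since we can give the other classes the tables of $c_1$ and smaller priors. So some network on $\mathcal H$ has this decision function, and keeps it when conditioned on $C\in\{c_1,c_2\}$.

As in the proof of Proposition 5, we obtain rules $z_j=\zeta_j(u_j)$, $\mathbf e=\mathbf e(\mathbf u)$ and $y_j=\delta_j(\mathbf e,\mathbf z_{I(j)})$ that give $y_j=u_j$ for all $j$ and all $\mathbf u\in\mathbb Z_m^n$. Since $\mathbf e$ has $m^{n-k}$ values, it takes some value $\mathbf e^0$ on at least $m^k$ tuples $\mathbf u$. Define

$$F_j(\mathbf u_{I(j)})=\delta_j\bigl(\mathbf e^0,(\zeta_l(u_l))_{l\in I(j)}\bigr).$$

Each of those tuples satisfies $u_j=F_j(\mathbf u_{I(j)})$ for all $j$, and is therefore determined by its first $k$ coordinates. So all $m^k$ values of the messages occur among them, and $(F_j)$ is a solution. ■

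**Corollary 16** *Fix any $r\ge2$ and either kind of dominance.*

1. *It is undecidable whether, for two given MC-DAGs, there is an $m\ge2$ such that $\mathcal H$ dominates $\mathcal G$ when all predictors are $m$-valued.*
2. *There is an absolute constant $\Delta$ such that dominance is NP-hard for MC-DAGs with binary predictors and in-degree at most $\Delta$.*

**Proof** Li (2023) proved that it is undecidable whether a network has a solution over some alphabet. By the reduction of Dougherty and Zeger (2006), this holds for unicast networks too. Theorem 15 gives the first claim.

For the second, we reduce from satisfiability with at most three literals per clause and a bounded number of occurrences per variable (Tovey, 1984). We first build a binary network in which a message may be requested several times. We write $B\vdash a$ when $a$ must be a function of $B$.

Give each variable and each clause its own pair of messages $(a,b)$. A *switch* on this pair is a symbol $z$ with inputs $a,b$ and the request $\{z,b\}\vdash a$. As in Proposition 7, $z$ equals $a\oplus\theta b$ up to a constant, for some state $\theta$.

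- A variable has two switches $z,\bar z$, one for each literal, and the request $\{z,\bar z\}\vdash b$. It can be met exactly when their states differ.
- A clause has switches $z_1,\dots,z_j$, one for each of its literals, and the request $\{a,z_1,\dots,z_j\}\vdash b$. It can be met exactly when some state is $1$.
- Let $z$ be a clause switch on $(a,b)$, with state $\theta$. Let $z'$ be the switch of the same literal on its variable's pair $(a',b')$, with state $\theta'$. Add a symbol $x$ with inputs $b,b'$, and the requests $\{x,b\}\vdash b'$, $\{x,b'\}\vdash b$ and $\{z,z',a',x\}\vdash a$.

In the last item, the first two requests say that $x=b\oplus b'$ up to a constant. The third can then be met if $\theta=0$ or $\theta'=1$. Otherwise it cannot, because flipping $a$, $b$ and $b'$ together is invisible to the receiver. So the network has a solution exactly when the formula is satisfiable.

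We remove repeated requests with the gadget of Dougherty and Zeger (2006). Given $B\vdash a$ and $B'\vdash a$, add a message $a^*$, symbols $h$ and $h'$ with inputs $B$ and $B'$, and a symbol $g$ with inputs $h,a^*$. Replace the two requests by $\{g,a^*\}\vdash a$ and $\{g,h'\}\vdash a^*$.

If the old requests are met, take $h=h'=a$ and $g=a\oplus a^*$. Conversely, the first new request makes $a$ a function of the bit $h$, so $h=a$ up to a constant. Then $g$ is a function of $(a,a^*)$ that changes with each argument, so $g=a\oplus a^*$ up to a constant. Choosing $a^*$ so that $g=0$, the second new request makes $a$ a function of $h'$. So the old requests are met.

Every message is requested a bounded number of times. Repeating this step thus gives a unicast network with a bounded number of symbols per variable and per clause. Each set $J(j)$ involves only variables and clauses within a bounded distance in the incidence graph of the formula, which has bounded degree. Hence each symbol is close to a bounded number of others, and $\mathcal H$ has bounded in-degree. $\mathcal G$ has in-degree three, and Theorem 15 with $m=2$ completes the proof. ■

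## 7. Conclusion

We have determined the complexity of comparing two MC-DAGs by the posteriors, or the decisions, that they can represent. For two classes the problem is $\mathrm{coNEXP}^{\mathrm{NP}}$-complete, and its dependence on a cardinality parameter is exactly as general as $\Pi^1_2$ logic. The reason is that a classifier can use predictors that do not affect its posterior to pass information between its tables, so comparing two structures includes designing a code. A search with efficiently checkable operators can use sufficient conditions for dominance, such as the inclusion of joint models, but short sequences of its operators cannot capture the whole order.

Our results do not cover pairs of augmented naive Bayes structures. They also leave open the exact complexity for three or more classes and for bounded in-degree, where we have proved only NP-hardness for given cardinalities.

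## References

S. Acid, L. M. de Campos, and J. G. Castellano. Learning Bayesian network classifiers: Searching in a space of partially directed acyclic graphs. *Machine Learning*, 59(3):213–235, 2005.

Y. Birk and T. Kol. Informed-source coding-on-demand (ISCOD) over broadcast channels. In *Proceedings of IEEE INFOCOM*, 1998.

D. M. Chickering. Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554, 2002.

R. Dougherty and K. Zeger. Nonreversibility and equivalent constructions of multiple-unicast networks. *IEEE Transactions on Information Theory*, 52(11):5067–5077, 2006.

M. Effros, S. El Rouayheb, and M. Langberg. An equivalence between network coding and index coding. *IEEE Transactions on Information Theory*, 61(5):2478–2487, 2015.

R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, SIAM-AMS Proceedings 7, pages 43–73, 1974.

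N. Friedman, D. Geiger, and M. Goldszmidt. Bayesian network classifiers. *Machine Learning*, 29:131–163, 1997.

R. Greiner and W. Zhou. Structural extension to logistic regression: Discriminative parameter learning of belief net classifiers. In *Proceedings of AAAI*, 2002.

M. Hannula, J. Kontinen, M. Lück, and J. Virtema. On quantified propositional logics and the exponential time hierarchy. In *Proceedings of GandALF*, EPTCS 226, pages 198–212, 2016.

C. T. Li. The undecidability of network coding with some fixed-size messages and edges. arXiv:2109.08991, 2021.

C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69(6), 2023. arXiv:2205.11461.

C. X. Ling and H. Zhang. The representational power of discrete Bayesian networks. *Journal of Machine Learning Research*, 3:709–721, 2002.

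M. Lohrey. Model-checking hierarchical structures. *Journal of Computer and System Sciences*, 78(2):461–490, 2012.

C. Meek. *Graphical Models: Selecting Causal and Statistical Models*. PhD thesis, Carnegie Mellon University, 1997.

B. Mihaljević, C. Bielza, and P. Larrañaga. Learning Bayesian network classifiers with completed partially directed acyclic graphs. *Proceedings of Machine Learning Research*, 72:272–283, 2018.

S. Riis. Information flows, graphs and their guessing numbers. *Electronic Journal of Combinatorics*, 14:R44, 2007.

T. Roos, H. Wettig, P. Grünwald, P. Myllymäki, and H. Tirri. On discriminative Bayesian network classifiers and logistic regression. *Machine Learning*, 59(3):267–296, 2005.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1977.

C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1):85–89, 1984.

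B. A. Trakhtenbrot. The impossibility of an algorithm for the decidability problem on finite classes. *Doklady Akademii Nauk SSSR*, 70:569–572, 1950.

G. Varando, C. Bielza, and P. Larrañaga. Decision boundary for discrete Bayesian network classifiers. *Journal of Machine Learning Research*, 16:2725–2749, 2015.
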